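\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}
\newcommand{\hcost}{\widehat{\cost}}

\title{Replicable Clustering by Rounding Down}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{EKMVZ} that a $\beta$-approximation oracle for
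$k$-medians or $k$-means yields a replicable $(1+\eps)\beta$-approximation algorithm for the
statistical problem. Our coreset is a single formula: round down the empirical mass of every dyadic
cell with one shared random offset, and give each cell its rounded mass minus that of its children.
The analysis is a summation by parts. It needs no heavy-hitters routine, no separate estimation of
weights or of the optimum, and no Rademacher complexity. For the Euclidean version of the theorem, we
replace the dimensionality reduction theorem used in the original proof by a one-page argument.
The only results we quote are Hoeffding's inequality and a $\chi^2$ tail bound.
The sample complexity also improves: in Euclidean space, the dependence on $k$ drops from
$k^{O(\log\log k)}$ to $\poly(k)$.
\end{abstract}

\section{Introduction}

A clustering computed from a sample is meant to describe the population behind it. A natural test is
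to collect new data and compute it again. The usual algorithms do not pass this test, since their
centers move with the sample, and can move far when several solutions have nearly the same cost.
\citet{ILPS} turned the test into a definition. An algorithm is \emph{replicable} if two executions
with independent samples and a common random seed are likely to return identical outputs.

\citet{EKMVZ} proved that $k$-medians and $k$-means can be solved replicably with almost no loss in the
approximation ratio. Their proof joins three replicable procedures. One estimates the optimal cost and
is analyzed through metric entropy and Rademacher complexity. A second uses this estimate to grow a
quad tree, with a heavy-hitters computation on each level. A third estimates the weights of the
resulting coreset. In Euclidean space, they also invoke the dimensionality reduction theorem of
\citet{MMR} and transfer it from finite sets to distributions.

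In this work, we show that one rounding step does the job of all three procedures. Rounding down is
superadditive, so the rounded masses of a hierarchy of cells automatically define non-negative weights.
It also erases light cells, so only heavy cells can make two executions disagree. We then prove the
required dimensionality reduction directly, which makes the whole argument self-contained.

\subsection{Related Works}

\textbf{Replicability and Privacy.}
The model, the theorems that we reprove, and the plan of calling the oracle on a replicable coreset are
due to \citet{EKMVZ}. They also halve an error parameter until it is small relative to an estimated
cost, as we do. Rounding with a shared random offset comes from \citet{ILPS}.
\citet{GKM} gave differentially private Euclidean clustering algorithms with ratio $(1+\eps)\beta$ and
additive error polynomial in $k$ and $d$, and \citet{Bun} convert private algorithms with finite range
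into replicable ones. This suggests another route to polynomial sample complexity, but the conversion
is not computationally efficient in general. To our knowledge, the original proof is the only earlier
one that runs in time polynomial in the sample size, given the oracle.

\textbf{Coresets and Dyadic Partitions.}
Coresets from nested grids, and the distinction between cells near to and far from the centers, go back
to \citet{FS}. Comparing two measures by summing their discrepancies over dyadic cells is standard in
optimal transport \citep{IT,DSS,FG}. Our coreset has several relatives. \citet{Chevallier} extracts
pieces of equal mass from cubes of growing size, \citet{Seeger} allocates equal atoms to dyadic cubes,
and the q-digest of \citet{SBAS} passes small counts from children to parents. \citet{HVZ} produce
private synthetic data by perturbing the counts on every level of a hierarchy and then restoring
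consistency between levels. Rounding down makes such a repair unnecessary.

\textbf{Dimensionality Reduction.}
\citet{MMR} proved that a Johnson--Lindenstrauss map into $O(\eps^{-2}\log(k/\eps))$ dimensions
preserves the cost of all $k$-partitions of a finite set, for every constant exponent $p$.
See \citet{CEMMP} and \citet{BBCGS} for related results on $k$-means. From \citet{MMR} we take the idea
of tracking the distorted pairs, and the points whose distance to an optimal center is distorted. Their
proof goes on to use a theorem on everywhere sparse subgraphs and a robust Kirszbraun extension theorem.
For $p\in[1,2]$ and the two inequalities that we need, we replace both by the Cauchy--Schwarz inequality
and the reweighting of \citet{Weiszfeld}.

\section{Setting \& Notation}

We work in the setting of \citet{EKMVZ}. The norm $\|\cdot\|$ on $\R^d$ is invariant under sign changes
of the coordinates and equals $1$ on the standard basis vectors. Such a norm is \emph{monotone}: if
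$|y_j|\le|x_j|$ for all $j$, then $y$ is a convex combination of sign changes of $x$, so $\|y\|\le\|x\|$.
Hence $\|x\|_\infty\le\|x\|\le\Delta\|x\|_\infty$, where $\Delta:=\|(1,\dots,1)\|$ is the diameter of the
unit cube. We write $\kappa(x,F):=\min_{c\in F}\|x-c\|$ and $\B_d:=\{x:\|x\|\le 1/2\}$.

Let $V:=\vol\{x:\|x\|\le\Delta\}$, so that $2^d\le V\le(2\Delta)^d$. For the Euclidean norm,
$\Delta=\sqrt d$ and
\begin{equation}\label{eq:volume}
  V\le\int_{\R^d}e^{(d-\|x\|^2)/2}\,dx=(2\pi e)^{d/2}\le5^d .
\end{equation}

\subsection{Clustering Objectives}

\begin{prob}[Statistical $(k,p)$-Clustering]\label{prob:stat}
Let $p\ge1$. From i.i.d.\ samples of a distribution $\PP$ on $\B_d$, find a set $F\subseteq\B_d$ of $k$
centers that minimizes $\cost(F):=\E_{x\sim\PP}\,\kappa(x,F)^p$.
\end{prob}

The cases $p=1$ and $p=2$ are $k$-medians and $k$-means. We denote an optimal solution by $F_{\OPT}$ and
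its cost by $\OPT\le1$. A \emph{$\beta$-approximation oracle} receives finitely many points $z\in\B_d$
with weights $w_z\ge0$. It returns $k$ centers in $\B_d$ that minimize
$\hcost_w(F):=\sum_z w_z\,\kappa(z,F)^p$ up to a factor of $\beta$. Rescaling the weights does not
affect this guarantee, so they need not sum to $1$. As in the original work, $\beta\ge1$ is treated as a
constant.

\subsection{Replicability}

\begin{defn}[Replicable Algorithm; \citealp{ILPS}]
An algorithm $\mathcal A$ is \emph{$\rho$-replicable} if, for every $\PP$, we have
$\Pr\{\mathcal A(\bar X;\bar r)=\mathcal A(\bar Y;\bar r)\}\ge1-\rho$. Here $\bar X$ and $\bar Y$ are
independent sequences of i.i.d.\ samples from $\PP$, and $\bar r$ is the shared internal randomness.
\end{defn}

Any coins of the oracle are part of $\bar r$. Both our bounds and the original ones depend on the
unknown value $\OPT$, and are vacuous if it is zero. We therefore assume $\OPT>0$. The algorithms decide
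for themselves when to stop sampling, and the bound on the number of samples holds on the same event as
the approximation guarantee.

\section{Main Results}

We state informally the two forms of the main theorem of \citet{EKMVZ}, as our proof gives them.

\begin{thm}[Informal]\label{thm:general-informal}
Let $\eps,\rho\in(0,1)$ and fix $p\ge1$. Given a $\beta$-approximation oracle, there is a
$\rho$-replicable algorithm for statistical $(k,p)$-clustering that, with probability at least $0.99$,
returns a $(1+\eps)\beta$-approximation using
\[
  \tilde O\left(\frac{k^3}{\rho^2\,\OPT^3}\left(\frac{2\Delta}{\eps}\right)^{O(d)}\right)
\]
samples.
\end{thm}

The original theorem covers $p\in\{1,2\}$, and its authors raise other exponents as a possible extension.

\begin{thm}[Informal]\label{thm:euclid-informal}
Let $\rho\in(0,1)$. Given a $\beta$-approximation oracle for Euclidean $k$-medians or $k$-means, there
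is a $\rho$-replicable algorithm that, with probability at least $0.99$, returns a partition of cost
$O(\beta\,\OPT)$ using $\poly(kd/(\rho\,\OPT))$ samples.
\end{thm}

Here the original bound has a factor of $(k/\rho)^{O(\log\log(k/\rho))}$. The formal statements are
Theorems~\ref{thm:general} and~\ref{thm:euclid}, and each is followed by a comparison with the original.
We do not revisit the separate result of \citet{EKMVZ} on $k$-centers, which needs an additional
assumption on $\PP$.

\section{Overview of \texorpdfstring{$(k,p)$}{(k,p)}-Clustering}\label{sec:overview}

The algorithm has one precision parameter $t$ and repeats the following steps.
\begin{enumerate}
  \item[1)] Build a coreset by rounding both positions and masses to $t$ binary digits.
  \item[2)] Call the oracle on the coreset.
  \item[3)] Stop if the cost found is large compared with the rounding error. Otherwise, increase $t$.
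\end{enumerate}
Only the first step looks at the data. The proofs are in Appendix~\ref{apx:general}.

\subsection{Dyadic Cells}

For $x\in\B_d$ and $i\ge0$, let $[x]_i$ be obtained by rounding each coordinate of $x$ toward zero to a
multiple of $2^{-i}$. Then $[x]_0=0$, the point $[x]_i$ determines $[x]_{i-1}$, and $[x]_i\in\B_d$ by
monotonicity. With $h_i:=2^{-i}\Delta$, we have
\begin{equation}\label{eq:trunc}
  \|x-[x]_i\|\le h_i\qquad\text{and}\qquad\|[x]_i-[x]_{i-1}\|\le h_i .
\end{equation}
The map $x\mapsto[x]_i$ partitions $\B_d$ into the \emph{cells of level $i$}, and we write $z_Z$ for its
value on the cell $Z$. Cells on different levels are regarded as distinct. The cells of levels
$0,\dots,t$ form a tree with root $\B_d$, in which each cell above the last level is partitioned by its
children. The tree has at most $\sum_{i=0}^t(2^i+1)^d\le2^{(t+2)d}$ cells.

\subsection{Replicable Coreset}

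Let $\tau:=2^{-t}$, draw an offset $\sigma$ uniformly from $[0,1]$, and round a mass $q\ge0$ to
\[
  \varphi(q):=\tau\cdot\max\{0,\lfloor q/\tau-\sigma\rfloor\}.
\]
This map has three properties.
\begin{enumerate}
  \item[(a)] $q-2\tau\le\varphi(q)\le q$, and $\varphi(q)=0$ if $q<\tau$.
  \item[(b)] $\varphi(q)+\varphi(q')\le\varphi(q+q')$. If one summand is zero, this holds because
  $\varphi$ is non-decreasing. Otherwise it follows from
  $\lfloor a\rfloor+\lfloor b\rfloor\le\lfloor a+b\rfloor$ and $\sigma\ge0$.
  \item[(c)] $\Pr_\sigma\{\varphi(q)\ne\varphi(q')\}\le|q-q'|/\tau$, because the values differ only if an
  integer lies between $q/\tau-\sigma$ and $q'/\tau-\sigma$.
\end{enumerate}
Algorithm~\ref{alg:coreset} applies the same map $\varphi$ to every cell. By (b), its weights are
non-negative. One can picture each cell keeping whole units of mass $\tau$ and handing what is left to
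its parent.

\begin{algorithm}[ht]
\caption{Replicable Coreset}\label{alg:coreset}
\begin{algorithmic}[1]
  \STATE \textbf{RoundDown}(precision $t$, replicability $\rho$, confidence $\delta$):
  \STATE $\tau\gets2^{-t}$ and
  $n\gets\big\lceil 36t^2\rho^{-2}\tau^{-3}+2\tau^{-2}\ln(2^{(t+2)d+1}/\delta)\big\rceil$
  \STATE Draw $\sigma$ from the shared randomness. Let $\hP$ be the empirical distribution of $n$ samples.
  \STATE $W(Z)\gets\varphi(\hP(Z))$ for each cell $Z$ of level at most $t$
  \STATE Output the points $z_Z$ with weights $w(Z):=W(Z)-\sum_{Z'\text{ child of }Z}W(Z')$.
\end{algorithmic}
\end{algorithm}

\subsection{Putting it Together}

The coreset preserves the cost of every solution up to a small relative error and an additive error
proportional to $\tau$ (cf.\ Proposition~\ref{prop:cost}). Algorithm~\ref{alg:cluster} halves $\tau$
until the additive error is negligible. Its stopping rule reads only the coreset, so it needs no
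replicability argument of its own.

\begin{algorithm}[ht]
\caption{Replicable $(k,p)$-Clustering}\label{alg:cluster}
\begin{algorithmic}[1]
  \STATE \textbf{Cluster}(accuracy $\eps$, replicability $\rho$, confidence $\delta$):
  \STATE $\eta\gets\eps/5$, \ $K\gets kV(6p/\eta)^d$, \ $t_0\gets\lceil\log_2(7pK\Delta/\eta)\rceil$
  \FOR{$j=1,2,\dots$}
    \STATE $w\gets\textbf{RoundDown}\big(t_0+j,\frac{\rho}{j(j+1)},\frac{\delta}{j(j+1)}\big)$
    \STATE $F\gets$ the output of the oracle on $w$
    \STATE If $\hcost_w(F)\ge2\beta\cdot2^{-j}$, output $F$ and stop.
  \ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Theorem~\ref{thm:general-informal}; Formal]\label{thm:general}
Let $p\ge1$, $\eps,\rho\in(0,1)$ and $\delta\in(0,\rho/3)$. Algorithm~\ref{alg:cluster} is
$\rho$-replicable. With probability at least $1-\delta$, it outputs centers $F$ with
$\cost(F)\le(1+\eps)\beta\,\OPT$, calls the oracle at most $\lceil\log_2(3\beta/\OPT)\rceil$ times, and
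uses
\[
  \tilde O\left(\frac{N^3}{\rho^2}+N^2\log\frac1\delta\right)\ \text{samples, where}\quad
  N:=\frac{\beta pk\Delta V}{\eps\,\OPT}\left(\frac{30p}{\eps}\right)^d
\]
and $\tilde O$ hides a fixed power of $\log N$.
\end{thm}

Any upper bound on $V$ can be used in its place, both in the algorithm and in the theorem. With
$V\le(2\Delta)^d$ and constant $p$, the number of samples is
\[
  \tilde O\left(\frac{k^3(60p)^{3d}\Delta^{3d+3}}{\rho^2\eps^{3d+3}\,\OPT^3}\log\frac1\delta\right).
\]
The bounds of \citet[Section~4.3]{EKMVZ} are
$\tilde O\big(\big(\frac{k^2d^2}{\eps^{12}\rho^6\OPT^{12}}+T_p\big)\log\frac1\delta\big)$ for $p=1,2$, where
\[
  T_1=\frac{k^32^{18d}\Delta^{3d+3}}{\rho^2\eps^{3d+5}\,\OPT^3},\qquad
  T_2=\frac{k^32^{39d}\Delta^{3d+6}}{\rho^2\eps^{6d+8}\,\OPT^3}.
\]
Since $60^3<2^{18}$ and $120^3<2^{39}$, Theorem~\ref{thm:general} implies both of them.

\section{The Euclidean Metric and Dimensionality Reduction}\label{sec:euclid}

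Now let the norm be Euclidean. As in the original theorem, the output is a \emph{clustering function}
$f:\B_d\to[k]$, which we always take to be measurable. Let $\Pi$ be an $m\times d$ matrix with
independent $\mathcal N(0,1/m)$ entries. The costs of $f$ before and after applying $\Pi$ are
\[
  \cost(f):=\inf_{u_1,\dots,u_k\in\R^d}\E_x\|x-u_{f(x)}\|^p,\qquad
  \cost_\Pi(f):=\inf_{v_1,\dots,v_k\in\R^m}\E_x\|\Pi x-v_{f(x)}\|^p .
\]
Projecting a center onto a ball that contains the data does not increase its distance to any data point.
Hence $\OPT=\inf_f\cost(f)$, and $\OPT_\Pi:=\inf_f\cost_\Pi(f)$ is the optimal cost for the distribution
of $\Pi x$.

\begin{thm}[Dimensionality Reduction]\label{thm:jl}
Let $p\in[1,2]$, $\eta\in(0,1/40]$, $\delta\in(0,1)$ and $m\ge16\eta^{-2}\ln(60k/(\eta^3\delta))$.
With probability at least $1-\delta$ over $\Pi$,
\[
  \OPT_\Pi\le(1+3\eta)\OPT\qquad\text{and}\qquad
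  \cost_\Pi(f)\ge(1-15\eta)\cost(f)\ \text{ for every } f .
\]
\end{thm}

For finite sets, a statement of this form follows from \citet{MMR}. We prove it from scratch in
Appendix~\ref{apx:euclid}. The idea is easiest to see for $k$-means, where the cost of a cluster $C$ is
$\frac{1}{2\PP(C)}\iint_{C\times C}\|x-y\|^2$. Few pairs are distorted, but a small cluster chosen after
$\Pi$ could contain many of them. Let $r(x):=\kappa(x,F_{\OPT})$. If the distances from $x$ and $y$ to the
optimal centers are preserved, then the extra error in $\|x-y\|$ is $O(\min\{r(x),r(y)\})$, so its square
is $O(r(x)r(y))$. For any set $H$ of pairs, the Cauchy--Schwarz inequality gives
\[
  \frac1{\PP(C)}\iint_{H\cap(C\times C)}r(x)r(y)\le\left(\iint_Hr(x)^2r(y)^2\right)^{1/2}.
\]
The right side does not depend on $C$, so one application of Markov's inequality handles all clusters at
once. Exponents $p<2$ reduce to this case by reweighting the points.

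Running Algorithm~\ref{alg:cluster} on the projected data gives the following result.

\begin{thm}[Theorem~\ref{thm:euclid-informal}; Formal]\label{thm:euclid}
Let $p\in[1,2]$, $\eps,\rho\in(0,1)$ and $\delta\in(0,\rho/3)$. Given a $\beta$-approximation oracle for
weighted Euclidean $(k,p)$-clustering, there is a $\rho$-replicable algorithm that, with probability at
least $1-\delta$, outputs a clustering function $f$ with $\cost(f)\le(1+\eps)\beta\,\OPT$ and uses
\[
  \tilde O\left(\frac{d^3}{\rho^2\,\OPT^3}\left(\frac2\eps\right)^{O(m)}\right)\ \text{samples, where}\quad
  m=O\left(\frac1{\eps^2}\log\frac{k}{\delta\eps}\right).
\]
Evaluating $f$ at a point takes $O(m(d+k))$ arithmetic operations.
\end{thm}

The bound of \citet[Section~5]{EKMVZ} is
$\tilde O\big(\poly(\frac{kd}{\rho\,\OPT})(2\sqrt m/\eps)^{O(m)}\log\frac1\delta\big)$, with $m$ of the
same order. We save the factor $(\sqrt m)^{O(m)}$, which is the source of $k^{O(\log\log k)}$, because we
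count cells by volume and can use~\eqref{eq:volume}.

\section{Running Time}

A cell that contains no sample has $W(Z)=w(Z)=0$. Algorithm~\ref{alg:coreset} therefore needs to visit
only the at most $n(t+1)$ occupied cells. Apart from the logarithmically many oracle calls, both
clustering algorithms run in time polynomial in their sample bounds, as the original ones do. All weights
are multiples of $\tau$ and their sum is $\varphi(1)\le1$. The coreset is thus a multiset of at most $2^t$
points, and an unweighted oracle suffices.

\section{Conclusion \& Future Work}

Replicable $k$-medians and $k$-means follow from rounding down a hierarchical histogram, combined in
Euclidean space with a Gaussian projection. We have not optimized the exponents, and we do not know
whether the cubic dependence on $1/\OPT$ can be lowered by an equally simple algorithm. Our proof of
Theorem~\ref{thm:jl} uses $p\le2$, and it would be interesting to find a similarly short argument for
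larger exponents.

\appendix

\section{Useful Facts}

\begin{prop}[{\citealp[Chapter~2]{Wainwright}}]\label{prop:facts}
Let $\eta\in(0,1)$.
\begin{enumerate}
  \item[(i)] (Hoeffding) If $\hP$ is the empirical distribution of $n$ i.i.d.\ samples from $\PP$ and $Z$
  is a fixed set, then $\Pr\{|\hP(Z)-\PP(Z)|\ge\eta\}\le2e^{-2n\eta^2}$.
  \item[(ii)] If $X$ is the average of the squares of $m$ independent standard Gaussians, then
  $\E X^2=1+2/m\le3$ and $\Pr\{|X-1|\ge\eta\}\le2e^{-m\eta^2/8}$.
\end{enumerate}
\end{prop}

\section{\texorpdfstring{$(k,p)$}{(k,p)}-Clustering}\label{apx:general}

We prove one probabilistic and one deterministic statement about the coreset, and then deduce
Theorem~\ref{thm:general}.

\subsection{Replicability}

\begin{prop}\label{prop:rep}
Let $t\ge1$, $\rho\in(0,1)$ and $\delta\in(0,\rho/3)$. Algorithm~\ref{alg:coreset} is $\rho$-replicable.
With probability at least $1-\delta$, every cell $Z$ satisfies
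\begin{equation}\label{eq:mass}
  |W(Z)-\PP(Z)|\le\min\{\PP(Z),3\tau\}.
\end{equation}
\end{prop}

\begin{proof}
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have
$|\hP(Z)-\PP(Z)|<\tau/2$ for all cells. Consider this event, and call $Z$ \emph{light} if
$\PP(Z)\le\tau/2$. By property (a), a light cell has $W(Z)=0$, while any other cell has
$0\le W(Z)\le2\PP(Z)$ and $|W(Z)-\PP(Z)|\le3\tau$. Both cases give~\eqref{eq:mass}.

Now take two executions with empirical distributions $\hP$ and $\hP'$. They agree on the root. Except with
probability $2\delta$, they agree on all light cells. By property (c), they disagree on a given cell with
$\PP(Z)>\tau/2$ with probability at most
\[
  \frac{\E|\hP(Z)-\hP'(Z)|}{\tau}\le\frac1\tau\sqrt{\frac{2\PP(Z)}n}\le\frac{2\PP(Z)}{\sqrt{n\tau^3}} .
\]
The masses on each of the levels $1,\dots,t$ sum to $1$. Hence the outputs differ with probability at most
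$2\delta+2t/\sqrt{n\tau^3}\le2\delta+\rho/3\le\rho$.
\end{proof}

\subsection{Preserving Costs}

\begin{prop}\label{prop:cost}
Let $\eta\in(0,1)$ and $K:=kV(6p/\eta)^d$. If~\eqref{eq:mass} holds for all cells, then every set
$F\subseteq\B_d$ of $k$ centers satisfies
\[
  |\hcost_w(F)-\cost(F)|\le\eta\cost(F)+7pK\Delta\tau .
\]
\end{prop}

\begin{proof}
Let $g(x):=\kappa(x,F)^p$. For $x,y\in\B_d$, the mean value theorem gives
\begin{equation}\label{eq:mvt}
  |g(x)-g(y)|\le p\,\|x-y\|\max\{\kappa(x,F),\kappa(y,F)\}^{p-1}\le p\,\|x-y\| .
\end{equation}
Put $D(Z):=g(z_Z)-g(z_{\mathrm{parent}(Z)})$, and $D(Z):=g(0)$ for the root. By the definition of $w$,
and because $g([x]_t)=\sum_{Z\ni x}D(Z)$,
\[
  \hcost_w(F)=\sum_ZW(Z)D(Z),\qquad\E_x\,g([x]_t)=\sum_Z\PP(Z)D(Z).
\]
By \eqref{eq:trunc} and~\eqref{eq:mvt}, the second quantity is within $p\Delta\tau$ of $\cost(F)$.
Therefore
\[
  |\hcost_w(F)-\cost(F)|\le p\Delta\tau+\sum_Z\min\{\PP(Z),3\tau\}\,|D(Z)| .
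\]
Let $\lambda:=4p/\eta$. A cell of level $i$ is \emph{near} if it contains a point $x$ with
$\kappa(x,F)\le\lambda h_i$, and \emph{far} otherwise. The root is near.

\underline{Near cells:}
The cubes of side $2^{-i}$ centered at the points $z_Z$ of the near cells of level $i$ have disjoint
interiors. They lie within distance $(\lambda+2)h_i\le(6p/\eta)h_i$ of $F$, which is a region of volume at
most $K2^{-id}$. So each level has at most $K$ near cells. Every cell of level $i$ has $|D(Z)|\le ph_i$,
including the root, where $g(0)\le1$. The near cells thus contribute at most
$\sum_{i\ge0}K\cdot3\tau\cdot ph_i=6pK\Delta\tau$.

\underline{Far cells:}
Let $x$ lie in a far cell $Z$ of level $i$, so that $h_i<\kappa(x,F)/\lambda$. Both $[x]_i$ and
$[x]_{i-1}$ are within $2h_i$ of $x$. Since $(1+2/\lambda)^{p-1}\le\sqrt e<2$, the first inequality
in~\eqref{eq:mvt} gives $|D(Z)|\le2ph_i\,\kappa(x,F)^{p-1}$. The numbers $h_i$ halve from one level to the
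next, so those below $\kappa(x,F)/\lambda$ sum to at most $2\kappa(x,F)/\lambda$. The far cells thus
contribute at most
\[
  \sum_{Z\text{ far}}\PP(Z)|D(Z)|=\E_x\sum_{\text{far }Z\ni x}|D(Z)|
  \le\frac{4p}\lambda\,\E_x\,\kappa(x,F)^p=\eta\cost(F).
\]
Adding the three terms and using $K\ge1$ completes the proof.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For the analysis, generate the coresets of all rounds $j\ge1$ in advance. Since $\sum_j\frac1{j(j+1)}=1$,
Proposition~\ref{prop:rep} shows that two executions obtain the same sequence of coresets with probability
at least $1-\rho$. This sequence and the shared coins determine the output, which proves replicability.

Likewise, with probability at least $1-\delta$, inequality~\eqref{eq:mass} holds in every round. Consider
round $j$ and let $\Lambda:=2^{-j}$. The choice of $t_0$ ensures that $7pK\Delta\tau\le\eta\Lambda$.
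Applying Proposition~\ref{prop:cost} to the oracle's output $F$ and to $F_{\OPT}$ gives
\begin{equation}\label{eq:chain}
  (1-\eta)\cost(F)-\eta\Lambda\ \le\ \hcost_w(F)\ \le\ \beta\big((1+\eta)\OPT+\eta\Lambda\big).
\end{equation}
Recall that $\eta=\eps/5\le1/5$. If the algorithm stops in this round, then $\hcost_w(F)\ge2\beta\Lambda$,
and the right inequality forces $\Lambda\le\OPT$. Then~\eqref{eq:chain} yields
\[
  \cost(F)\le\frac{1+3\eta}{1-\eta}\,\beta\,\OPT\le(1+\eps)\beta\,\OPT .
\]
Conversely, if $\Lambda\le\OPT/(3\beta)$, then the left side of~\eqref{eq:chain} is at least
$\frac{12}5\beta\Lambda-\frac15\Lambda\ge2\beta\Lambda$, and the algorithm stops. So it stops by round
$J:=\lceil\log_2(3\beta/\OPT)\rceil$. (Any later round in which~\eqref{eq:mass} holds would also stop it,
so it halts almost surely.)

Finally, $2^{t_0+J}=O(N)$, and $t_0$, $J$ and $d$ are all $O(\log N)$. Summing the sample sizes of the
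first $J$ rounds gives the stated bound.
\end{proof}

\section{The Euclidean Metric and Dimensionality Reduction}\label{apx:euclid}

Integrals in this section are with respect to $\PP$ or $\PP\otimes\PP$ unless another measure is shown.

\subsection{Preserving Partition Costs}

\begin{proof}[Proof of Theorem~\ref{thm:jl}]
Say that a vector $z$ is \emph{preserved} if $\|z\|/(1+\eta)\le\|\Pi z\|\le(1+\eta)\|z\|$. We apply
Proposition~\ref{prop:facts}(ii) to $\|\Pi z\|^2/\|z\|^2$ and note that $1-\eta\ge(1+\eta)^{-2}$. It shows
that a fixed vector satisfies $\E\|\Pi z\|^4\le3\|z\|^4$, and fails to be preserved with probability at
most $\theta:=2e^{-m\eta^2/8}$. By the choice of $m$, we have $\sqrt\theta\le\eta^3\delta/(40k)$.

\underline{The good event:}
Let $c(x)$ be a center of $F_{\OPT}$ nearest to $x$, and put
\[
  r(x):=\|x-c(x)\|,\qquad s(x):=r(x)+(1+\eta)\|\Pi(x-c(x))\| .
\]
Call $x$ \emph{good} if $x-c$ is preserved for every $c\in F_{\OPT}$. Let $B$ be the set of points that are
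not good, and let $H$ be the set of pairs $(x,y)$ of good points such that $x-y$ is not preserved. Define
\[
  Y:=\int_Bs^p+k\left(\iint_Hs(x)^ps(y)^p\right)^{1/2}.
\]
For each $x$, we have $(\E_\Pi\,s(x)^4)^{1/4}\le3r(x)$ and $\Pr\{x\in B\}\le k\theta$. By Cauchy--Schwarz,
the first term of $Y$ has expectation at most $9\sqrt{k\theta}\,\OPT$. Good points satisfy $s\le3r$, and a
fixed pair lies in $H$ with probability at most $\theta$. By Jensen's inequality, the second term has
expectation at most $9k\sqrt\theta\,\OPT$. Markov's inequality and a union bound now show that, except with
probability $36k\sqrt\theta/\eta^3+k^2\theta\le\delta$,
\[
  Y\le\tfrac12\eta^3\,\OPT\qquad\text{and every center of $F_{\OPT}$ is good.}
\]
Fix such a $\Pi$. Splitting into good points and $B$, we get $\int s^p\le9\,\OPT+Y\le10\,\OPT$ and
\[
  \OPT_\Pi\le\int\|\Pi(x-c(x))\|^p\le(1+\eta)^2\OPT+Y\le(1+3\eta)\OPT .
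\]
This is the first claim.

\underline{The error of a pair:}
Let $e(x,y):=\max\{0,\|x-y\|-(1+\eta)\|\Pi(x-y)\|\}$, which is symmetric in $x$ and $y$. The triangle
inequality gives $e(x,y)\le e(x,c(y))+s(y)$. Hence $e(x,y)\le s(y)$ whenever $x$ is good. Since $c(y)$ is
good, it also follows that $e(x,y)\le s(x)+s(y)$ for all $x,y$. Considering whether both, one or neither of
the points is good, we obtain
\begin{equation}\label{eq:pair}
  e(x,y)^2\le s(x)s(y)\one_H(x,y)+2s(x)^2\one_B(x)+2s(y)^2\one_B(y).
\end{equation}

\underline{Reweighting:}
Fix a clustering function $f$ and centers $v_1,\dots,v_k\in\R^m$. Define
\[
  a(x):=\|\Pi x-v_{f(x)}\|^p+\eta\,s(x)^p+\eta\,\OPT,\qquad\omega:=a^{1-2/p},\qquad A:=\int a .
\]
The weight $\omega$ is positive and bounded, and equals $1$ for $k$-means. Since $0\le2/p-1\le1$,
\begin{equation}\label{eq:weights}
  \omega(x)\|\Pi x-v_{f(x)}\|^2\le a(x)\qquad\text{and}\qquad\omega(x)s(x)^2\le s(x)^p/\eta .
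\end{equation}
For each cluster $C_j:=f^{-1}(j)$ of positive mass, let $\Omega_j:=\int_{C_j}\omega$, and let
$u_j:=\Omega_j^{-1}\int_{C_j}\omega(x)\,x$ be its weighted mean. Let $\nu$ be the measure on pairs with
density $\omega(x)\omega(y)/(2\Omega_j)$ on each $C_j\times C_j$ and zero elsewhere. Both of its marginals
have density $\omega/2$. A variance is half the mean squared distance between two independent copies, and
the mean minimizes the squared error. With~\eqref{eq:weights}, these two facts give
\begin{equation}\label{eq:variance}
  S:=\int\omega(x)\|x-u_{f(x)}\|^2=\int\|x-y\|^2\,d\nu\qquad\text{and}\qquad
  \int\|\Pi(x-y)\|^2\,d\nu\le A .
\end{equation}

\underline{Summing the errors:}
Since $\iint_{C_j\times C_j}\omega(x)\omega(y)=\Omega_j^2$, Cauchy--Schwarz and~\eqref{eq:weights} give
\[
  \int_{H\cap(C_j\times C_j)}s(x)s(y)\,d\nu
  \le\frac12\left(\iint_H\omega(x)s(x)^2\,\omega(y)s(y)^2\right)^{1/2}
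  \le\frac1{2\eta}\left(\iint_Hs(x)^ps(y)^p\right)^{1/2}.
\]
The last two terms of~\eqref{eq:pair} have total $\nu$-integral $2\int_B\omega s^2\le\frac2\eta\int_Bs^p$.
As there are at most $k$ clusters, $\int e^2\,d\nu\le2Y/\eta\le\eta^2\,\OPT$. We have
$\|x-y\|\le(1+\eta)\|\Pi(x-y)\|+e(x,y)$, so~\eqref{eq:variance} and the triangle inequality in $L^2(\nu)$
yield
\[
  \sqrt S\le R:=(1+\eta)\sqrt A+\eta\sqrt{\OPT}.
\]
Also $\sqrt A\le R$. By H\"older's inequality,
\[
  \cost(f)\le\int\|x-u_{f(x)}\|^p=\int\big(\omega(x)\|x-u_{f(x)}\|^2\big)^{p/2}a(x)^{1-p/2}
  \le S^{p/2}A^{1-p/2}\le R^2 .
\]
Since $\OPT\le\cost(f)$, this implies $(1-\eta)\sqrt{\cost(f)}\le(1+\eta)\sqrt A$. Using
$\int s^p\le10\,\OPT$, we conclude that
\[
  (1-4\eta)\cost(f)\le A\le\E_x\|\Pi x-v_{f(x)}\|^p+11\eta\cost(f).
\]
Taking the infimum over $v_1,\dots,v_k$ proves the second claim.
\end{proof}

\subsection{Putting it Together}

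\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Let $\eta:=\eps/40$, and let $m$ be the least dimension allowed by Theorem~\ref{thm:jl} with failure
probability $\delta/3$. Draw $\Pi$ from the shared randomness and let $L$ be its Frobenius norm, so that
$\Pi x/L\in\B_m$ for all $x\in\B_d$. Run Algorithm~\ref{alg:cluster} on the distribution of $\Pi x/L$ with
parameters $(\eta,\rho/3,\delta/3)$, and let $v_1,\dots,v_k$ be the centers it returns. Output
\[
  f(x):=\operatorname*{arg\,min}_{j\in[k]}\|\Pi x/L-v_j\|,
\]
with ties going to the least index.

Except with probability $2\delta/3$, the matrix $\Pi$ satisfies the conclusions of Theorem~\ref{thm:jl} and
has $L^2\le2d$. For the latter, apply Proposition~\ref{prop:facts}(ii) to $L^2/d$, which is an average of
$md$ squared standard Gaussians. Fix such a $\Pi$. The scaled instance has optimal cost
\[
  \frac{\OPT_\Pi}{L^p}\ge\frac{(1-15\eta)\OPT}{2d}\ge\frac{\OPT}{4d}>0 .
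\]
So Theorem~\ref{thm:general} applies, and except with probability $\delta/3$,
\[
  \cost(f)\le\frac{\cost_\Pi(f)}{1-15\eta}\le\frac{(1+\eta)\beta\,\OPT_\Pi}{1-15\eta}
  \le\frac{(1+\eta)(1+3\eta)}{1-15\eta}\,\beta\,\OPT\le(1+\eps)\beta\,\OPT .
\]
In dimension $m$ we have $\Delta=\sqrt m$, and $V\le5^m$ by~\eqref{eq:volume}. Moreover, $k/\delta\le e^m$.
Hence $N\le(d/\OPT)(2/\eps)^{O(m)}$ in Theorem~\ref{thm:general}, which gives the sample bound. The total
failure probability is at most $\delta$. Two executions share $\Pi$, so they output different functions
with probability at most $2\delta/3+\rho/3\le\rho$.
\end{proof}

\end{document}
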